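# An exact domain decomposition algorithm for unilateral and bilateral obstacle problems with H-matrices of small treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel domain decomposition algorithm is given for linear complementarity problems, bilateral obstacle problems, and other systems with monotone piecewise linear diagonal terms having a bounded number of pieces each. The matrix is an $H$-matrix with positive diagonal, supplied with a tree decomposition whose bags have size at most $\tau$. The algorithm is deterministic and reaches the exact solution after $O(n\tau^2\log^5(n/(1-\rho)))$ arithmetic operations and comparisons, where $\rho<1$ is the spectral radius of the absolute Jacobi matrix. The bound does not depend on the right-hand side or the obstacles, and no nondegeneracy is assumed.

## 1 Introduction

This paper is concerned with computing exactly the solution $u\in\mathbb R^n$ of the linear complementarity problem (LCP)

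$$u\ge0,\qquad Au+b\ge0,\qquad u^T(Au+b)=0,\tag{1.1}$$

and, more generally, of

$$0\in(Au+b)_i+\beta_i(u_i),\qquad i\in N=\{1,\dots,n\}.\tag{1.2}$$

Here $n\ge2$, and each $\beta_i$ is a polygonal maximal monotone graph with at most $m$ corners, $m\ge1$. Problem (1.1) has $m=1$. The bilateral obstacle problem, in which $\beta_i$ is the normal cone of an interval, has $m=2$. Such problems arise in contact, lubrication and optimal stopping; see [1] for background.

We assume that $A$ is an $H$-matrix with positive diagonal part $D$. That is, the spectral radius $\rho$ of $|I-D^{-1}A|$ is less than one. Every nonsingular $M$-matrix qualifies, but positive off-diagonal entries are also allowed.

We also assume that a *tree decomposition* of $A$ is given. This is a tree with $O(n)$ nodes carrying subsets of $N$, called bags. The bags containing any one index form a nonempty subtree, and $i,j$ share a bag whenever $A_{ij}\ne0$. Let $\tau\le n$ bound the size of the bags. For half-bandwidth $k$ one may take $\tau=k+1$. Gaussian elimination along the tree solves one linear system in $O(n\tau^2)$ operations.

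Two-level Schwarz methods for obstacle problems were studied by Tarvainen [2]. Xie, Sun and Zeng [3] combined them with an active set strategy and proved finite termination for (1.1) with an $M$-matrix. They left the bilateral and nonlinear cases for future work. Their algorithm can need a number of iterations proportional to $n$ (see Section 4).

Pivoting methods solve (1.1) in at most $n$ pivots for $M$-matrices [4] and for $H$-matrices with positive diagonal [5]. Polynomial bounds for two obstacles are given in [6, 7]. Small treewidth makes each linear solve cheap [8], but the resulting totals are at least quadratic in $n$. Dynamic programming treats tridiagonal and forest patterns, even for more general matrices [9, 10].

Fast approximate methods are known for linear programs of small treewidth [11], for Laplacian obstacle problems [12] and for symmetric $M$-matrices [13]. Their costs contain a factor $\log(1/\varepsilon)$. The usual rounding to an exact solution requires this factor to be comparable with the bit length of the solution, which can be of order $n$ even for small integer data. We know of no published subquadratic bound for the exact solution of (1.2), even for two obstacles and a well-conditioned pentadiagonal $M$-matrix.

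Under the two assumptions above, we prove (Theorem 3.5) that (1.2) can be solved exactly in

$$O\big(mn(\tau^2+m)L^5\big)\ \text{ operations},\qquad L=\log\frac n{1-\rho}.\tag{1.3}$$

An operation is an exact addition, subtraction, multiplication, division or comparison. For one or two obstacles and $1-\rho\ge n^{-O(1)}$, the bound is $O(n\tau^2\log^5n)$, within logarithmic factors of the count for one banded elimination.

Like the method of [3], our algorithm shrinks a critical set of undecided indices. It decides indices from approximate solutions, following the principle of Tardos [14], which was carried over to quadratic programs in [15]. A direct use of that principle may need $n$ approximate solves on the whole domain. The main new step is Lemma 3.3. It shows that an auxiliary unilateral problem selects a small subdomain on which it is enough to solve, although the original problem has no monotone iteration to exploit.

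Several tools are borrowed. The auxiliary problem is a divisible sandpile [16], and retained mass is used to bound the size of a working set in local graph algorithms [17, 18]. Updating a nested dissection [19], and searching its tree for large components, follows ideas in [11, 20]. The subdomain solver uses convolution smoothing [21] and the stability of derivatives in the maximum norm, as in [22].

Section 2 sets up the subdomain hierarchy and states the algorithm. Section 3 proves termination and the bound (1.3). Section 4 evaluates the bound on two model problems.

## 2 Preliminaries and multilevel domain decomposition algorithm

Absolute values and inequalities are componentwise, and $e=(1,\dots,1)^T$. We begin by scaling the problem. Positive scalings of rows and variables preserve the form (1.2) and the number of corners.

**Lemma 2.1** *In $O(n\tau^2)$ operations one can find positive scalings after which*

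$$A=I-E,\qquad \gamma:=1-\|E\|_1\ge(1-\rho)/n.$$

*Proof* Let $B_0=|I-D^{-1}A|$ and $G=(I-B_0)^{-1}=\sum_{k\ge0}B_0^k$. The entry $G_{ij}$ is the total weight of the walks from $i$ to $j$. Splitting a walk at its first visit to $k$ shows that the walks visiting $k$ have total weight $G_{ik}G_{kj}/G_{kk}$. Hence $G_{ik}G_{kj}\le G_{kk}G_{ij}$, and so $G^2\le(\operatorname{tr}G)G$. Also $\operatorname{tr}G\le n/(1-\rho)$.

Two linear solves give $p^T=e^TG^2>0$, and

$$p^T(I-B_0)=e^TG\ge\frac{1-\rho}{n}\,p^T.$$

Thus $\operatorname{diag}(p)D^{-1}A\operatorname{diag}(p)^{-1}$ has the required form. □

From now on the problem is scaled in this way. Put

$$B=|E|,\qquad\kappa=n/\gamma,\qquad d=(I-B)^{-1}e.$$

Then $\kappa\ge n\ge2$, $\log\kappa\le2L$, $d\ge e$ and $\|d\|_1\le\kappa$.

The resolvent $\pi_i=(\mathrm{id}+\beta_i)^{-1}$ is a continuous piecewise linear function on $\mathbb R$, with slopes in $[0,1]$ and at most $m$ breakpoints. For (1.1) it is $\max\{\cdot,0\}$. With $z=u-Au-b$, problem (1.2) takes the normal map form (cf. [23])

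$$z=E\pi(z)-b,\qquad u=\pi(z).\tag{2.1}$$

The map $z\mapsto E\pi(z)-b$ is a contraction in $\|\cdot\|_1$, so (2.1) has a unique solution $z^*$.

The subdomains come from the following result.

**Theorem 2.2** [24] *A tree decomposition with $O(n)$ bags of size at most $\tau$ can be converted into a rooted binary one of height $O(\log n)$, with $O(n)$ bags of size at most $3\tau$.*

The construction works on the tree and forms each new bag from at most three old ones, so $O(n\tau\log n)$ operations suffice.

For a node $a$, let $\Sigma_a$ consist of the indices whose highest bag is at $a$, and let $\Gamma_a$ be the rest of that bag. The *subdomain* $\Omega_a$ is the union of the sets $\Sigma_c$ over the subtree rooted at $a$. The sets $\Sigma_a$ partition $N$. An index outside $\Omega_a$ that is coupled to $\Omega_a$ lies in $\Gamma_a$. For a child $c$ of $a$ we have $\Gamma_c\subseteq\Sigma_a\cup\Gamma_a$, and $\Gamma_a$ is empty at the root.

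We turn each highest node with $|\Omega_a|\le\tau$ into a leaf with $\Sigma_a=\Omega_a$. The properties above persist, and $|\Sigma_a|+|\Gamma_a|\le4\tau$. Subdomains at equal depth are disjoint, so only $O((n/\tau)\log n)$ nodes remain.

All subsequent linear problems have the form

$$z=Eu-b,\qquad u_i=\alpha_iz_i+\eta_i,\quad0\le\alpha_i\le1\quad(i\in N).\tag{2.2}$$

Each index also carries a number $t_i$ and a mark $\chi_i\in\{0,1\}$. Define

$$\sigma_k(a)=\sum_{i\in\Omega_a}\chi_i(z_i-t_i)^k,\qquad k=1,2.$$

**Lemma 2.3** *In $O(n\tau^2\log n)$ operations one can build a representation of* (2.2) *with the following properties.*

(a) *Changing $(\alpha_j,\eta_j,t_j,\chi_j)$ for one index $j$ costs $O(\tau^2\log n)$ operations.*

(b) *In a traversal from the root, each visited node $a$ costs $O(\tau^2)$ operations and yields $u_{\Sigma_a}$, $z_{\Sigma_a}$, $\sigma_1(a)$ and $\sigma_2(a)$.*

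*The same holds with $(B,0)$ in place of $(E,b)$.*

*Proof* Prescribe $u_{\Gamma_a}$ arbitrarily. Since $\|E\|_1<1$, the equations (2.2) indexed by $\Omega_a$ determine $u$ and $z$ on $\Omega_a$ as linear functions of $\hat u_a=(u_{\Gamma_a},1)$. At $a$ we store the matrices of the linear maps

$$\hat u_a\mapsto u_{\Sigma_a},\quad z_{\Sigma_a},\quad\sigma_1(a),\quad K_a\hat u_a:=E_{\Gamma_a\Omega_a}u_{\Omega_a},$$

and the matrix $Q_a$ of the quadratic form $\sigma_2(a)$. This gives (b), since the boundary values of the children are found among $u_{\Sigma_a}$ and $u_{\Gamma_a}$.

For $i\in\Sigma_a$ we have

$$z_i=\sum_{j\in\Sigma_a\cup\Gamma_a}E_{ij}u_j-b_i+\sum_{c\text{ child of }a,\ i\in\Gamma_c}(K_c\hat u_c)_i.$$

Together with $u_i=\alpha_iz_i+\eta_i$, this is a square system for $u_{\Sigma_a}$. It is nonsingular because the problem on $\Omega_a$ is uniquely solvable. The other stored matrices follow by substitution. Thus the data at $a$ are obtained from the local coefficients and the children's data by a bounded number of sums, products, transposes and inversions of matrices of order $O(\tau)$. We store all intermediate matrices too. The cost is $O(\tau^3)$ per node, which gives the preparation bound.

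A change at $j$ affects only the path of nodes with $j\in\Omega_a$. At such a node, the difference between the new and old $u_{\Omega_a}$ satisfies all homogeneous local equations except the $j$th. It therefore lies in a one-dimensional space independent of $\hat u_a$. Hence $K_a$ changes by rank at most one. The matrix $Z$ of $\hat u_a\mapsto(\chi_i(z_i-t_i))_{i\in\Omega_a}$, which is not stored, changes by rank at most two. So $Q_a=Z^TZ$ changes by rank at most four. These bounds do not grow along the path.

Process the path upwards. At each node the inputs, and hence all intermediate matrices, change by bounded rank. An explicit difference of bounded rank is factored in $O(\tau^2)$ operations by Gaussian elimination. Products are then updated by

$$X'Y'=XY+(X'-X)Y'+X(Y'-Y),$$

and inverses by the Sherman–Morrison–Woodbury formula. Each update costs $O(\tau^2)$, which proves (a). □

Part (b) provides three searches.

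(S1) One component of $u$ or $z$ is read in $O(\tau^2\log n)$ operations.

(S2) Suppose that the terms $\lambda_2\chi_i(z_i-t_i)^2+\lambda_1\chi_i(z_i-t_i)+\lambda_0$ have a positive sum over $N$. Then a positive term is found in $O(\tau^2\log n)$ operations, by always entering a nonempty part with positive sum. The same holds with 'nonnegative' in place of 'positive'.

(S3) All marked indices with $|z_i-t_i|>\theta$ are found by expanding only the nodes with $\sigma_2(a)>\theta^2$. At each depth there are at most $\Lambda=\theta^{-1}\sum_i\chi_i|z_i-t_i|$ such nodes. The cost is $O((1+\Lambda)\tau^2\log n)$.

The algorithm keeps a *critical set* $C\subseteq N$. For $i\notin C$, the function $\pi_i$ has been replaced by one of its affine pieces, extended to $\mathbb R$, without changing $z^*$ or $\pi(z^*)$. For $i\in C$, the number $t_i$ is a breakpoint of $\pi_i$, called the *anchor*.

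For a *working set* $W\subseteq C$, let $\pi_i^W$ be the constant $\pi_i(t_i)$ if $i\in C\setminus W$, and let $\pi_i^W=\pi_i$ otherwise. Define the restricted solution $z^W$ and its *defect* $r^W$ by

$$z^W=E\pi^W(z^W)-b,\qquad r_i^W=\begin{cases}z_i^W-t_i,&i\in C\setminus W,\\0,&\text{otherwise.}\end{cases}\tag{2.3}$$

The problem for $W=\emptyset$ is linear, and $z^C=z^*$. We keep two representations from Lemma 2.3. The first uses $(E,b)$ and the anchors. The second uses $(B,0)$ and $t=0$. In both, the marked indices are the critical indices outside the current working set.

To approximate $z^W$, we write (2.3) as a problem on $W$. For $\xi\in\mathbb R^W$, let $z(\xi)$ solve (2.2) with $u_i=\pi_i(t_i)+d_i\xi_i$ on $W$ and $u_i=\pi_i^W(z_i)$ elsewhere. Then

$$z_i(\xi)-t_i-d_i\xi_i=(f-S\xi)_i\quad(i\in W),\qquad f=(r^\emptyset)_W,\tag{2.4}$$

for a matrix $S$ that is never formed. Given $R>0$ and $i\in W$, take the polygonal arc

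$$\left\{\left(\frac{\pi_i(s)-\pi_i(t_i)}{d_i},\ s-t_i-\pi_i(s)+\pi_i(t_i)\right):|s-t_i|\le R\right\}$$

and continue it horizontally at both ends. This is the graph, with jumps filled in, of a nondecreasing function $\varphi_i:\mathbb R\to[-R,R]$ with $O(m)$ linear pieces. For an integer $q\ge1$ and $w>0$, put

$$\varphi_{i,w}(s)=\frac{q+1}2\int_{-1}^1\varphi_i(s-wy)(1-|y|)^q\,dy,\qquad H_w(\xi)=S\xi+\varphi_w(\xi)-f,$$

where $\varphi_w$ acts componentwise.

**Algorithm 2.1** (Approximate solution on a working set) The input is $W$ and numbers $R\ge\theta>0$.

Step 1: Set $\epsilon=\theta/(2\kappa^2)$. Let $q$ be the least positive integer with $2^q\ge8(q+1)R/\epsilon$. Set $\delta=1/(80q)$, $\xi=0$ and $w=2R/\delta$.

Step 2: While $w>\epsilon$, set $\xi:=\xi-H_w'(\xi)^{-1}H_w(\xi)$ and then $w:=(1-\delta/4)w$.

Step 3: Return $\tilde z=z(\xi)$, held implicitly in the first representation.

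The next procedure treats the large defects as mass and spreads it by the nonnegative matrix $B$. Each index that joins the working set retains the amount $\theta$.

**Algorithm 2.2** (Enlargement of a working set) The input is $W$, $\theta$ and $\tilde z$.

Step 1: By (S3), find all $i\in C\setminus W$ with $|\tilde z_i-t_i|>\theta$. Set $g_i=|\tilde z_i-t_i|$ for these indices and $g_i=0$ for all others. Set $W'=W\cup\operatorname{supp}g$.

Step 2: In the second representation, maintain the solution of

$$\ell=By,\qquad y_i=\begin{cases}\ell_i,&i\in W\cup(N\setminus C),\\ \ell_i+g_i-\theta,&i\in W'\setminus W,\\0,&i\in C\setminus W'.\end{cases}\tag{2.5}$$

While $\sum_{i\in C\setminus W'}\ell_i(\ell_i-\theta)>0$, find a positive term by (S2) and add its index to $W'$.

Step 3: Return $W'$.

These two procedures combine as follows.

**Algorithm 2.3** (Multilevel domain decomposition algorithm)

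1. Initialization. Scale the problem and compute $d$. Let $C$ consist of the indices for which $\pi_i$ has a breakpoint, and choose any breakpoint as $t_i$. Build the two representations. Let $T$ be the least integer with $2^T\ge136\kappa^4$.

2. Cycle.

   (a) If $r^\emptyset=0$, return $u=\pi(z^\emptyset)$ and stop. Otherwise use (S2) to find $j$ with $(r_j^\emptyset)^2\ge\|r^\emptyset\|_2^2/n$. Set $\theta_0=\kappa|r_j^\emptyset|$, $\theta_k=2^{-k}\theta_0$ and $W_0=\emptyset$.

   (b) For $k=0,\dots,T$, compute $\tilde z$ by Algorithm 2.1 with $W=W_k$, $R=2\theta_0$ and $\theta=\theta_k$. If $k<T$, compute $W_{k+1}$ from $W_k,\theta_k,\tilde z$ by Algorithm 2.2.

   (c) Set $\Delta=34\kappa\theta_T$. For each $i\in W_T$, inspect the interval $[\tilde z_i-\Delta,\tilde z_i+\Delta]$. If it contains a breakpoint of $\pi_i$, take one such breakpoint as the new anchor. Otherwise replace $\pi_i$ by its affine piece on that interval and remove $i$ from $C$. Reset both representations to the empty working set and repeat step 2.

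**Remark 2.1** A cycle changes the data of the indices in $W_T$ only, and never scans all of $N$. In particular, the stopping test reads $\sigma_2$ at the root.

**Remark 2.2** The set $C$ need not become empty. An index for which $z_i^*$ is a breakpoint stays critical to the end, and the stopping test covers this degenerate case.

## 3 The convergence of Algorithm 2.3

We prove four lemmas about a single cycle and then sum over the cycles. Let $x_i=z_i^*-t_i$ for $i\in C$, let $x_i=0$ otherwise, and put

$$\Phi(\theta)=\sum_{i\in C}\min\{1,|x_i|/\theta\}.$$

This quantity measures how many critical indices are visibly away from their anchors at scale $\theta$. It is used only in the analysis.

**Lemma 3.1** *For $W\subseteq U\subseteq C$,*

$$\|r^U\|_1\le\|r^W\|_1\le\|r^U\|_1+2\sum_{i\in U\setminus W}|r_i^W|,\tag{3.1}$$

$$\|r^W\|_1\le2\sum_{i\in C\setminus W}|x_i|,\tag{3.2}$$

$$\|z^W-z^*\|_1+\|r^W\|_1\le\|r^W\|_1/\gamma.\tag{3.3}$$

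*Proof* Put $\zeta=|z^U-z^W|$ and $v=|\pi^U(z^U)-\pi^W(z^W)|$. Since each $\pi_i$ is 1-Lipschitz,

$$\zeta\le Bv,\qquad\begin{cases}v_i\le\zeta_i,&i\in W\cup(N\setminus C),\\v_i\le\zeta_i+|r_i^W|,&i\in U\setminus W,\\v_i=0,&i\in C\setminus U.\end{cases}\tag{3.4}$$

From $\|\zeta\|_1\le\|v\|_1$ we get $\sum_{C\setminus U}\zeta_i\le\sum_{U\setminus W}|r_i^W|$. On $C\setminus U$ we have $\zeta_i=|r_i^U-r_i^W|$, so both inequalities in (3.1) follow from the triangle inequality.

Now take $U=C$. Then also $v_i\le|x_i|$ on $C\setminus W$, and the same summation gives $\sum_{C\setminus W}\zeta_i\le\sum_{C\setminus W}|x_i|$. Since $|r_i^W|\le\zeta_i+|x_i|$, this proves (3.2). Finally, (3.4) gives $\|\zeta\|_1\le(1-\gamma)(\|\zeta\|_1+\|r^W\|_1)$, which is (3.3). □

**Lemma 3.2** *Suppose that $|z_i^W-t_i|\le R$ and $|r_i^\emptyset|\le R$ for $i\in W$. Then Algorithm* 2.1 *returns $\tilde z$ with $\|\tilde z-z^W\|_1\le\theta$, using*

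$$O\big((1+|W|)(\tau^2+m)\log^3(\kappa R/\theta)\big)$$

*operations.*

*Proof* We may assume $W\ne\emptyset$. We first show that, for $v\in\mathbb R^W$,

$$|v_i|=\|v\|_\infty\quad\Longrightarrow\quad\operatorname{sign}(v_i)(Sv)_i\ge|v_i|.\tag{3.5}$$

Let $\hat v$ be the change of $u$ when $\xi$ changes by $v$. Then $\hat v_j=d_jv_j$ on $W$, $|\hat v_j|\le(B|\hat v|)_j$ off $W$, and $Sv=(A\hat v)_W$. Since $Bd=d-e$, a positive maximum of $|\hat v_j|/d_j$ cannot occur off $W$. Thus $|\hat v|\le|v_i|d$, and

$$\operatorname{sign}(v_i)(A\hat v)_i\ge|v_i|(d-Bd)_i=|v_i|.$$

In particular, $S$ plus any nonnegative diagonal matrix is nonsingular.

Next we estimate the smoothed functions. Differentiation gives

$$\varphi_{i,w}'(s)=\frac{q+1}{2w}\int\Big(1-\frac{|s-y|}w\Big)_+^q\,d\varphi_i(y),\qquad|\partial_w\varphi_{i,w}(s)|\le\varphi_{i,w}'(s).\tag{3.6}$$

The inequality holds because the integrand for $\partial_w$ has the additional factor $-(s-y)/w$. Put $\omega_{i,w}=1+\varphi_{i,w}'$. We claim that, for $w\ge\epsilon/2$,

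$$|\omega_{i,\tilde w}(\tilde s)-\omega_{i,w}(s)|\le\tfrac14\omega_{i,w}(s)\quad\text{if }|\tilde s-s|\le2\delta w,\ \ (1-\tfrac\delta4)w\le\tilde w\le w.\tag{3.7}$$

For fixed $y$, set

$$h=(w-|s-y|)_+/w,\qquad\tilde h=(\tilde w-|\tilde s-y|)_+/w,\qquad\nu=(w/\tilde w)^{q+1}.$$

Then $|\tilde h-h|\le9\delta/4$ and $1\le\nu\le1.01$. Apart from the common factor $(q+1)/(2w)$, the two integrands in (3.6) are $h^q$ and $\nu\tilde h^q$. If $h\ge1/4$, their ratio $\nu(\tilde h/h)^q$ lies between $1-9/80$ and $1.01\exp(9/80)<5/4$. If $h<1/4$, both are at most $2^{-q}$. Hence $|\nu\tilde h^q-h^q|\le h^q/4+2^{-q}$. The measure $d\varphi_i$ has mass at most $2R$, and $(q+1)2^{-q}R/w\le1/4$. Integration proves (3.7).

All values of $w$ in the algorithm exceed $\epsilon/2$. We show by induction that

$$|H_w(\xi)_i|\le\delta w\,\omega_{i,w}(\xi_i),\qquad i\in W.\tag{3.8}$$

Initially the left side is at most $2R=\delta w$. Let $(\xi',w')$ be the next pair, and write $\omega_i=\omega_{i,w}(\xi_i)$. Applying (3.5) at a largest component of the Newton correction gives $\|\xi'-\xi\|_\infty\le\delta w$. By (3.7), the Newton remainder satisfies $|H_w(\xi')_i|\le\delta w\omega_i/4$. By (3.6) and (3.7), changing $w$ to $w'$ adds at most $(\delta w/4)(5\omega_i/4)$. Therefore

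$$|H_{w'}(\xi')_i|\le\tfrac9{16}\delta w\omega_i\le\delta w'\omega_{i,w'}(\xi_i'),$$

because $w'\ge3w/4$ and $\omega_{i,w'}(\xi_i')\ge3\omega_i/4$. This proves (3.8).

Let $\xi_i^*=(\pi_i(z_i^W)-\pi_i(t_i))/d_i$, so that $z(\xi^*)=z^W$. By the hypothesis and (2.4), the point $(\xi_i^*,(f-S\xi^*)_i)$ lies on the filled graph of $\varphi_i$. Let $v=\xi-\xi^*$, and suppose that $v_i=\|v\|_\infty>2w$. Monotonicity gives $(f-S\xi^*)_i\le\varphi_{i,w}(\xi_i-2\delta w)$. By (3.5) and (3.7),

$$H_w(\xi)_i\ge v_i+\varphi_{i,w}(\xi_i)-\varphi_{i,w}(\xi_i-2\delta w)\ge v_i+2\delta w\big(\tfrac34\omega_i-1\big)>\delta w\omega_i.$$

This contradicts (3.8), and the case of a negative component is symmetric. At the end, therefore, $\|\xi-\xi^*\|_\infty\le2\epsilon$. The prescribed values $u_W$ then have total error at most $2\epsilon\|d\|_1\le2\epsilon\kappa$. Hence

$$\|\tilde z-z^W\|_1\le(1-\gamma)\big(\|\tilde z-z^W\|_1+2\epsilon\kappa\big),$$

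which gives $\|\tilde z-z^W\|_1\le2\epsilon\kappa/\gamma\le\theta$.

It remains to count operations. Put $L'=\log(\kappa R/\theta)$. Then $q=O(L')$, $\log n\le L'$, and there are $O(L'^2)$ Newton steps. The functions $\varphi_{i,w}$ and $\varphi_{i,w}'$ are evaluated exactly in $O(mq)$ operations by integrating piece by piece. By (2.4), a Newton step imposes on $W$ the relations

$$z_i-t_i-d_i\xi_i'=\varphi_{i,w}(\xi_i)+\varphi_{i,w}'(\xi_i)(\xi_i'-\xi_i).$$

These have the form (2.2) with $\alpha_i=d_i/(d_i+\varphi_{i,w}'(\xi_i))$. So a step takes $|W|$ updates and $|W|$ readings in the first representation, and the bound follows. □

The following lemma is the central estimate. Its right side counts an index far from its anchor only once, however large $|x_i|$ is.

**Lemma 3.3** *Suppose that $\|\tilde z-z^W\|_1\le\theta$. Then Algorithm* 2.2 *returns a set $W'$ with*

$$|W'\setminus W|\le1+\|r^W\|_1/\theta,\tag{3.9}$$

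$$\|r^{W'}\|_1\le\tfrac14\big(\|r^W\|_1+\theta\big)+8\theta\,\Phi(\theta).\tag{3.10}$$

*It uses $O((1+|W|+\|r^W\|_1/\theta)\tau^2\log n)$ operations.*

*Proof* The definition of $g$ gives

$$\|g\|_1\le\|r^W\|_1+\theta,\qquad|r_i^W|\le g_i+2\theta.\tag{3.11}$$

Every principal submatrix of $I-B$ has a nonnegative inverse. Initially $g_i>\theta$ on $W'\setminus W$, so $y\ge0$ and $\ell\ge0$. An index $i$ selected in Step 2 therefore has $\ell_i>\theta$. Adding it changes $y$ by the solution of a principal subsystem of $I-B$ whose right side is $\ell_i-\theta$ at $i$ and zero elsewhere. Thus $y$ and $\ell$ stay nonnegative.

Since $e^T(y-\ell)=e^T(I-B)y\ge0$, summing (2.5) yields

$$\theta|W'\setminus W|+\sum_{i\in C\setminus W'}\ell_i\le\|g\|_1.$$

This proves (3.9), and the operation count follows from Lemma 2.3, (S2) and (S3). Together with the stopping rule, it also gives

$$\sum_{i\in C\setminus W'}\ell_i^2\le\theta\|g\|_1.\tag{3.12}$$

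To prove (3.10), we compare with a working set that depends on the unknown solution:

$$P=\{i\in C\setminus W:|x_i|>\theta\},\qquad U=W\cup(P\cap W').$$

Let $v$ be the vector in (3.4) for the pair $W\subseteq U$, and put $\bar v=(v-y)_+$. This vector vanishes on $C\setminus U$, and $Bv\le\ell+B\bar v$. From (2.5), (3.4) and (3.11),

$$\begin{aligned}\bar v_i&\le(B\bar v)_i,&&i\in W\cup(N\setminus C),\\ \bar v_i&\le(B\bar v)_i+3\theta,&&i\in P\cap W',\\|r_i^U|&\le(B\bar v)_i+2\theta+\ell_i,&&i\in P\setminus W'.\end{aligned}$$

The last line uses $|r_i^U|\le|r_i^W|+(Bv)_i$ and $g_i=0$ outside $W'$.

The three index sets are disjoint, and the first two contain the support of $\bar v$. Add all these inequalities and use $\|B\bar v\|_1\le\|\bar v\|_1$. With $\ell_i\le2\theta+\ell_i^2/(8\theta)$ and (3.12), we obtain

$$\sum_{i\in P\setminus W'}|r_i^U|\le4\theta|P|+\tfrac18\|g\|_1.$$

Now apply (3.1) to $U\subseteq W'$ and to $U\subseteq W\cup P$, and then apply (3.2):

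$$\begin{aligned}\|r^{W'}\|_1\le\|r^U\|_1&\le\|r^{W\cup P}\|_1+2\sum_{i\in P\setminus W'}|r_i^U|\\&\le2\sum_{i\in C\setminus(W\cup P)}|x_i|+8\theta|P|+\tfrac14\|g\|_1.\end{aligned}$$

The first two terms of the last line total at most $8\theta\Phi(\theta)$. By (3.11), this proves (3.10). □

**Lemma 3.4** *Consider a cycle that does not stop in step* 2(a), *and put $\Phi=\Phi(\theta_T)$. Then:*

(a) *$\|x\|_1\le\theta_0$ and $\Phi\ge1$;*

(b) *the cycle uses $O(\Phi(\tau^2+m)L^5)$ operations;*

(c) *step* 2(c) *leaves $z^*$ and $\pi(z^*)$ unchanged, and the next cycle either stops or has an initial scale $\theta_0'\le\theta_0/\kappa$.*

*Proof* The choice of $j$ gives

$$\|r^\emptyset\|_1\le\sqrt n\,\|r^\emptyset\|_2\le n|r_j^\emptyset|=\gamma\theta_0.$$

By (3.3), $\|x\|_1\le\|z^*-z^\emptyset\|_1+\|r^\emptyset\|_1\le\theta_0$. Conversely, (3.2) gives

$$\theta_0\le2\kappa\|x\|_1\le2\kappa^2\|x\|_\infty.\tag{3.13}$$

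Hence $\|x\|_\infty\ge\theta_T$ and $\Phi\ge1$. This proves (a).

For every $W\subseteq C$, (3.1) and (3.3) give $\|z^W-z^*\|_1\le\theta_0$. Thus $|z_i^W-t_i|\le2\theta_0$ on $C$, and Lemma 3.2 applies to every call of Algorithm 2.1. Consequently Lemma 3.3 applies to every call of Algorithm 2.2.

Put $\mu_k=\|r^{W_k}\|_1/\theta_k$. Then $\mu_0\le1$ and $\Phi(\theta_k)\le\Phi$. By (3.10),

$$\mu_{k+1}\le\tfrac12\mu_k+\tfrac12+16\Phi.$$

Induction and (3.9) now give

$$\mu_k\le33\Phi,\qquad|W_k|\le34T\Phi\qquad(0\le k\le T).\tag{3.14}$$

We have $T=O(L)$ and $\log(\kappa R/\theta_k)=O(L)$. Each of the $T+1$ calls of Algorithm 2.1 therefore costs $O(\Phi(\tau^2+m)L^4)$. This also bounds each call of Algorithm 2.2 and steps 2(a) and 2(c), which proves (b).

Since $\Phi\le n$, (3.3) and (3.14) yield

$$\|z^{W_T}-z^*\|_1+\|r^{W_T}\|_1\le33\kappa\theta_T.$$

It follows that $|x_i|\le\Delta$ on $C\setminus W_T$, and that the last $\tilde z$ satisfies $\|\tilde z-z^*\|_1\le\Delta$. Every interval inspected in step 2(c) thus contains $z_i^*$. An affine piece chosen there agrees with $\pi_i$ at $z_i^*$, so $z^*$ remains the unique solution of (2.1).

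A new anchor lies within $2\Delta$ of $z_i^*$. Hence $\|x\|_\infty\le2\Delta$ in the next cycle. If that cycle does not stop, (3.13) gives

$$\theta_0'\le4\kappa^2\Delta=136\kappa^32^{-T}\theta_0\le\theta_0/\kappa.$$

This proves (c). □

**Theorem 3.5** *Let $A$ be an $H$-matrix with positive diagonal, given with a tree decomposition with $O(n)$ bags of size at most $\tau$. Let each $\beta_i$ be a polygonal maximal monotone graph with at most $m$ corners, $m\ge1$. For every $b$, Algorithm* 2.3 *returns the exact solution of* (1.2) *after at most $16mn$ complete cycles and*

$$O\left(mn(\tau^2+m)\log^5\frac n{1-\rho}\right)$$

*arithmetic operations and comparisons in total. For LCP* (1.1) *and for the bilateral obstacle problem, the count is $O(n\tau^2\log^5(n/(1-\rho)))$.*

*Proof* If the algorithm stops, then $z^\emptyset=z^*$ by (3.3), and the output is correct by Lemma 3.4(c).

Fix an index $i$ and a breakpoint $t$ of the original $\pi_i$. In a complete cycle in which $i\in C$ and $t_i=t$, this pair contributes $\min\{1,\lambda\}$ to $\Phi$, where $\lambda=|z_i^*-t|/\theta_T$. By Lemma 3.4(a) and the choice of $T$,

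$$\lambda\le2^T<272\kappa^4\le\kappa^{13}.$$

The numerator of $\lambda$ is fixed. By Lemma 3.4(c), the denominator decreases by a factor of at least $\kappa\ge2$ in each cycle. So at most 14 of these cycles have $\lambda\ge1$, and the values $\lambda<1$ sum to at most 2.

There are at most $mn$ pairs $(i,t)$. Over any number of complete cycles, therefore,

$$\sum\Phi\le16mn.$$

Each complete cycle has $\Phi\ge1$, so there are at most $16mn$ of them. By Lemma 3.4(b), their total cost is $O(mn(\tau^2+m)L^5)$. Initialization and the final traversal cost $O(n\tau^2\log n+mn)$. □

## 4 Model problems

The counts below follow from Theorem 3.5. No numerical experiments were run.

**Example 4.1** Let $A$ be the five-point Dirichlet Laplacian on an $n_1\times n_2$ grid, with $n_1\le n_2$ and $n=n_1n_2$. The test matrix of [3] is the square case. Here $\tau=n_1+1$ and

$$\rho=\frac12\left(\cos\frac\pi{n_1+1}+\cos\frac\pi{n_2+1}\right),$$

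so $L=O(\log n)$. For any load and any pair of obstacles, the exact solution is obtained in $O(nn_1^2\log^5n)$ operations.

For comparison, take (1.1) with $b=-1$ at a corner node and $b=0$ elsewhere, and start the algorithm of [3] from the subsolution $0$. The solution is positive everywhere. The $k$th outer approximation vanishes at all nodes more than $k$ grid steps from the corner, since a zero component is released only when its residual is negative. At least $n_1+n_2-2$ iterations are needed, and each recomputes the whole iterate. For fixed $n_1$ the cost is quadratic in $n$, against $O(n\log^5n)$ here.

The gain is largest on long domains. On a square grid our bound is $O(n^2\log^5n)$, which does not reach the $O(n^{3/2})$ cost of one nested dissection solve.

**Example 4.2** An implicit diffusion step with the fourth-order difference stencil, truncated at the boundary, has the matrix

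$$A=I+\frac\lambda{12}\operatorname{pentadiag}(1,-16,30,-16,1).$$

This is not an $M$-matrix, so the theorem of [3] does not apply. For $0<\lambda\le2$, the row sums give $\rho\le17/18$. With $\tau=3$, both the unilateral and the bilateral problem are solved exactly in $O(n\log^5n)$ operations.

**Concluding remark** Finite termination has been sharpened to the operation count (1.3), and extended from one obstacle and $M$-matrices to monotone piecewise linear terms and $H$-matrices with positive diagonal. The count is nearly linear in $n$ when $\tau$ and $m$ are bounded and $1/(1-\rho)$ is polynomial in $n$. It refers to exact arithmetic; bit complexity and rounding errors are not analyzed. Because of the factor $\log(1/(1-\rho))$, the bound is not strongly polynomial over all $H$-matrices. We do not know whether that factor can be removed for (1.2), or whether the cost of nested dissection can be attained on square grids.
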